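# A short proof of the epiconvergence of relaxed stochastic optimization problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Leclère studied the relaxation of a stochastic constraint $\Theta(U)\in -C$ in $L^p$, $1\le p<\infty$, to $\mathbb E(\Theta(U)\mid\mathcal F_n)\in -C$. He showed that the relaxed problems epi-converge, in the sequential sense, to the original one. His assumptions are that the objective and $\Theta$ are continuous, that $\mathcal F_n$ Kudo-converges to the full $\sigma$-algebra, and that the closed convex cone $C$ is eventually stable under conditioning. We give an elementary proof that treats the strong and weak topologies and all $p\in[1,\infty)$ at once. It replaces the joint weak continuity of conditional expectations, on which the original proof rests, by a short induction on the distance to $-C$. The same argument allows any Banach space of values, any eventually stable closed convex set, and a lower semicontinuous objective.

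## 1 Introduction

A constraint in stochastic optimization usually has to hold in almost every scenario, so it stands for infinitely many conditions. One way to reduce their number is to impose the constraint only on a conditional average. The problem

$$\min_{U}\ J(U)\quad\text{s.t.}\quad \Theta(U)\in -C$$

then has its constraint replaced by $\mathbb E(\Theta(U)\mid\mathcal F_n)\in -C$. Leclère [6, Theorem 2], motivated by decomposition algorithms, proved that these relaxations epi-converge when $\mathcal F_n$ Kudo-converges to the full $\sigma$-algebra, $J$ and $\Theta$ are continuous, and the closed convex cone $C$ is eventually stable under conditioning. The sequence $(\mathcal F_n)$ need not increase, and the space $L^p$ containing $\Theta(U)$ may carry its weak topology.

The difficulty is to show that a limit of controls admissible for the relaxations is admissible. The proof in [6], the only earlier one we know, uses the implication

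$$X_n\rightharpoonup X\quad\Longrightarrow\quad \mathbb E(X_n\mid\mathcal F_n)\rightharpoonup X, \tag{1}$$

which it quotes from Piccinini (see [7] for that line of work). It concludes with the weak closedness of closed convex sets and a perturbation theorem of Attouch [1].

The strong analogue of (1) follows from the triangle inequality, but (1) itself takes more work. The natural proof represents a functional by a dual-valued random variable $Y\in L^q$ and moves the conditional expectation onto $Y$. For $p>1$, it then uses the norm convergence of $\mathbb E(Y\mid\mathcal F_n)$ and the boundedness of $(X_n)$. For $p=1$ this norm convergence can fail: take the dyadic filtration of $[0,1]$ and $Y=\mathbf 1_{[0,1/3]}\in L^\infty$. The usual repair is the Dunford–Pettis type theorem that weakly convergent sequences of Bochner integrable functions are uniformly integrable [3, Section IV.2].

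We neither use nor prove (1). Our observation is that the stability of $C$, which gives only the easy inclusion in [6], also gives the hard one. Composing the distance to $-C$ with suitably chosen conditional expectations produces convex functions that keep a subsequence of $(X_n)$ away from any inadmissible limit. Mazur's lemma forbids this. That lemma is a restatement of the weak sequential closedness of closed convex sets, which [6] already uses. The proof therefore needs no adjoints, no uniform integrability and no division into cases.

The reduction to two inclusions is Leclère's. Lemma 1 below is known (see Kudō [5], Piccinini [7] and Vidmar [8]), and we include its short proof. Composing contractive projections along a well-chosen subsequence is an old device, used for instance in Johnson's construction of finite-dimensional decompositions [4]. Our contribution is its use in Lemma 2 to dispense with (1).

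Section 2 sets up the two problems. Section 3 contains the proof, followed by the convergence of minimizers and the dynamic case. Section 4 gives two examples on the scope of the argument, which the proof does not need.

## 2 Problem statement

Fix a probability space $(\Omega,\mathcal F,\mathbb P)$, a real Banach space $\mathbb V$ and $p\in[1,\infty)$. Let $\mathcal V=L^p(\Omega,\mathcal F,\mathbb P;\mathbb V)$ be the Bochner space, with norm $\|\cdot\|$. The controls form a topological space $\mathcal U$. We are given maps $J:\mathcal U\to\mathbb R\cup\{+\infty\}$ and $\Theta:\mathcal U\to\mathcal V$, and a closed convex set $C\subset\mathcal V$.

Let $(\mathcal F_n)$ be any sequence of sub-$\sigma$-algebras of $\mathcal F$, and write $E_n=\mathbb E(\,\cdot\mid\mathcal F_n)$. The set $C$ is *eventually stable* if there is an $N$ such that

$$E_nC\subset C\qquad\text{for all }n\ge N. \tag{2}$$

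By linearity, $-C$ then has the same property.

The original and relaxed problems minimize $J$ over

$$\mathcal U^{ad}=\{U:\Theta(U)\in -C\}\qquad\text{and}\qquad\mathcal U^{ad}_n=\{U:E_n\Theta(U)\in -C\},$$

respectively. Let $\tilde J$ equal $J$ on $\mathcal U^{ad}$ and $+\infty$ elsewhere. Define $\tilde J_n$ from $\mathcal U_n^{ad}$ in the same way.

## 3 Epiconvergence result

The sequence $(\mathcal F_n)$ *Kudo-converges* to a $\sigma$-algebra $\mathcal G\subset\mathcal F$ if $E_n\mathbf 1_A\to\mathbb E(\mathbf 1_A\mid\mathcal G)$ in probability for every $A\in\mathcal F$.

As in [6], limits of sets are defined by sequences. The *inner limit* of $(A_n)$ consists of the limits of sequences with $a_n\in A_n$ for all large $n$. The *outer limit* consists of the limits of sequences with $a_k\in A_{m_k}$, where $m_1<m_2<\cdots$; it contains the inner limit. We say that $\tilde J_n$ *epi-converges* to $\tilde J$ if both limits of the sets

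$$\operatorname{epi}\tilde J_n=\{(U,a)\in\mathcal U\times\mathbb R:\tilde J_n(U)\le a\}$$

equal $\operatorname{epi}\tilde J$.

The symbol $\rightharpoonup$ denotes weak convergence in a Banach space. In [6] the dual $\mathbb V'$ is separable, and weak convergence in $\mathcal V$ is written by testing against $L^q(\Omega,\mathcal F,\mathbb P;\mathbb V')$, where $1/p+1/q=1$. This is the same notion, since that space is then the dual of $\mathcal V$ [3, Sections III.3 and IV.1].

We use three textbook facts:

- Simple functions are dense in a Bochner space $L^p$, $p<\infty$.
- Conditional expectations are linear operators of norm at most $1$ on it [3, Section V.1].
- (Mazur's lemma [2, Corollary 3.8].) If $x_n\rightharpoonup x$ in a Banach space, then $x$ is a norm limit of finite convex combinations of the $x_n$.

### 3.1 Preliminaries

**Lemma 1.** *If $(\mathcal F_n)$ Kudo-converges to $\mathcal G$, then $\|E_nX-X\|\to0$ for every $X\in L^p(\Omega,\mathcal G,\mathbb P;\mathbb V)$.*

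*Proof.* For $A\in\mathcal G$, the variables $|E_n\mathbf 1_A-\mathbf 1_A|$ are bounded by $1$ and tend to $0$ in probability, hence in $L^p$. By linearity, $E_nS\to S$ for every simple $\mathcal G$-measurable $S$. Since $E_n$ is a contraction, $\limsup_n\|E_nX-X\|\le2\|X-S\|$, and the right side can be made arbitrarily small. ∎

The next lemma takes the place of (1).

**Lemma 2.** *Let $K$ be a closed convex subset of a Banach space, and let $P_1,P_2,\dots$ be linear operators on that space with $\|P_n\|\le1$ and $P_nK\subset K$. Suppose that $x_n\rightharpoonup x$, and that $P_nz\to z$ in norm for each fixed $z\in\{x,x_1,x_2,\dots\}$. If $P_nx_n\in K$ for all $n$, then $x\in K$.*

*Proof.* Suppose that $x\notin K$. Let $f_0=\operatorname{dist}(\cdot,K)$, and take $\delta>0$ with $f_0(x)>2\delta$. We will choose indices $n_1<n_2<\cdots$ and set

$$f_k=f_{k-1}\circ P_{n_k}.$$

The function $f_0$ is convex, $1$-Lipschitz and zero on $K$. Composition with any $P_n$ preserves these three properties, so every $f_k$ has them.

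We choose the indices so that

$$f_k(x)>2\delta\qquad\text{and}\qquad f_k(x_{n_i})<\delta\quad\text{for }1\le i\le k. \tag{3}$$

This holds for $k=0$. Suppose it holds for $k-1$. At each of the finitely many points $z$ involved, $f_{k-1}(P_nz)\to f_{k-1}(z)$. So these strict inequalities pass to $f_k$ once $n_k$ is large enough. The one new inequality is automatic, because $f_k(x_{n_k})=f_{k-1}(P_{n_k}x_{n_k})=0$.

Since $x_{n_i}\rightharpoonup x$, Mazur's lemma gives a $k$ and a convex combination $y$ of $x_{n_1},\dots,x_{n_k}$ with $\|x-y\|<\delta$. By (3) and convexity, $f_k(y)<\delta$. Hence

$$2\delta<f_k(x)\le f_k(y)+\|x-y\|<2\delta,$$

a contradiction. ∎

### 3.2 Epiconvergence in the general case

**Theorem 3.** *Assume that the closed convex set $C$ is eventually stable and that $(\mathcal F_n)$ Kudo-converges to $\mathcal F$. Assume also that, for every convergent sequence $U_k\to U$ in $\mathcal U$,*

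$$J(U)\le\liminf_kJ(U_k)\qquad\text{and}\qquad\Theta(U_k)\rightharpoonup\Theta(U). \tag{4}$$

*Then $\tilde J_n$ epi-converges to $\tilde J$.*

Condition (4) holds when $J$ and $\Theta$ are continuous, whether $\mathcal V$ has its strong or its weak topology. So this statement contains [6, Theorem 2].

*Proof.* By (2), $\operatorname{epi}\tilde J\subset\operatorname{epi}\tilde J_n$ for $n\ge N$. Constant sequences then show that $\operatorname{epi}\tilde J$ lies in the inner limit.

It remains to show that $\operatorname{epi}\tilde J$ contains the outer limit. Let $(U_k,a_k)\in\operatorname{epi}\tilde J_{m_k}$ converge to $(U,a)$, where we may assume $N\le m_1<m_2<\cdots$. By (4), $J(U)\le a$. Put

$$K=-C,\qquad P_k=E_{m_k},\qquad x_k=\Theta(U_k),\qquad x=\Theta(U).$$

We have $P_kK\subset K$ by (2), $x_k\rightharpoonup x$ by (4), and $P_kz\to z$ for all $z\in\mathcal V$ by Lemma 1. Also $P_kx_k\in K$, since $U_k\in\mathcal U^{ad}_{m_k}$. Lemma 2 gives $\Theta(U)\in-C$, so $(U,a)\in\operatorname{epi}\tilde J$. ∎

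The consequence for minimizers, [6, Corollary 3], follows directly.

**Corollary 4.** *Under the assumptions of Theorem 3, suppose that $\tilde J_n(U_n)\le\inf\tilde J_n+\varepsilon_n$ with $\varepsilon_n\to0$. If a subsequence $(U_{m_k})$ converges to $U$, then*

$$\tilde J(U)=\min\tilde J=\lim_k\tilde J_{m_k}(U_{m_k}).$$

*If $(\mathcal F_n)$ is a filtration, then $\inf\tilde J_n$ is nondecreasing for $n\ge N$.*

*Proof.* For any real $a>\liminf_k\tilde J_{m_k}(U_{m_k})$, the point $(U,a)$ lies in the outer limit of the epigraphs, so $\tilde J(U)\le a$. Since $\tilde J_n\le\tilde J$ for $n\ge N$, we obtain

$$\tilde J(U)\le\liminf_k\tilde J_{m_k}(U_{m_k})\le\limsup_k\tilde J_{m_k}(U_{m_k})\le\inf\tilde J\le\tilde J(U).$$

For a filtration and $n\ge m\ge N$, the identity $E_m=E_mE_n$ and (2) give $\mathcal U^{ad}_n\subset\mathcal U^{ad}_m$. ∎

### 3.3 Dynamic problem

Now suppose there is one constraint for each date $t=1,\dots,T$. It is given by a $\sigma$-algebra $\mathcal G_t\subset\mathcal F$, a map $\Theta_t:\mathcal U\to L^p(\Omega,\mathcal G_t,\mathbb P;\mathbb V)\subset\mathcal V$, and a closed convex set $C_t\subset\mathcal V$. Given $\sigma$-algebras $\mathcal F_{n,t}\subset\mathcal F$, define $\tilde J$ and $\tilde J_n$ from

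$$\begin{aligned}\mathcal U^{ad}&=\{U:\Theta_t(U)\in-C_t\text{ for all }t\},\\ \mathcal U_n^{ad}&=\{U:\mathbb E(\Theta_t(U)\mid\mathcal F_{n,t})\in-C_t\text{ for all }t\}.\end{aligned}$$

This includes the setting of [6, Theorem 4], where $U$ is a process and $\Theta_t$ depends only on its component at date $t$.

**Theorem 5.** *Assume for each $t$ that $(\mathcal F_{n,t})_n$ Kudo-converges to $\mathcal G_t$, that $C_t$ is eventually stable for this sequence, and that $J$ and $\Theta_t$ satisfy (4). Then $\tilde J_n$ epi-converges to $\tilde J$.*

*Proof.* As there are finitely many dates, stability again gives $\operatorname{epi}\tilde J\subset\operatorname{epi}\tilde J_n$ for large $n$. If $(U_k,a_k)\in\operatorname{epi}\tilde J_{m_k}$ converges to $(U,a)$, with $m_1<m_2<\cdots$, then $J(U)\le a$.

For each $t$, discard finitely many terms and apply Lemma 2 in $\mathcal V$ with $K=-C_t$, $P_k=\mathbb E(\,\cdot\mid\mathcal F_{m_k,t})$, $x_k=\Theta_t(U_k)$ and $x=\Theta_t(U)$. All these points lie in $L^p(\Omega,\mathcal G_t,\mathbb P;\mathbb V)$, so Lemma 1 supplies the convergence $P_kz\to z$. Thus $\Theta_t(U)\in-C_t$ for every $t$, and $(U,a)\in\operatorname{epi}\tilde J$. ∎

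## 4 Examples

### 4.1 The role of stability

Lemma 2 applies even where the analogue of (1) is false. On the space of convergent real sequences with the supremum norm, let

$$P_nz=(z_1,\dots,z_{n-1},z_n,z_n,z_n,\dots).$$

These are linear contractions, and $P_nz\to z$ for every $z$. The unit vectors satisfy $e_n\rightharpoonup0$. However, the continuous functional $\ell(z)=\lim_jz_j$ has $\ell(P_ne_n)=1$, so $P_ne_n$ does not tend weakly to $0$.

With $x_n=e_n$ and $K$ the nonnegative cone, all the assumptions of Lemma 2 nevertheless hold. With $K=\{\ell=1\}$, only the assumption $P_nK\subset K$ fails, and the conclusion fails too.

### 4.2 Sequences and neighbourhoods

The sequential definition of set limits, used here and in [6], cannot be replaced by the definition through neighbourhoods. Take $\mathcal U=\mathcal V=L^2[0,1]$ with the weak topology, $J=0$, $\Theta=\mathrm{id}$ and $C=\{0\}$. Let $\mathcal F_n$ be generated by the partition into $r_n$ equal intervals, where $r_n$ is the $n$th prime. Kudo convergence follows from the density of continuous functions. Here $\mathcal U^{ad}=\{0\}$ and $\mathcal U^{ad}_n=\ker E_n$.

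Let $X\neq0$ have mean zero. Any weak neighbourhood of $X$ contains $X+M^\perp$ for some finite-dimensional subspace $M$. Nonconstant step functions taken from different partitions have disjoint sets of jumps, so they are linearly independent. Hence $M\cap L^2(\mathcal F_n)$ contains only constants for all large $n$. For these $n$,

$$X\in\big(M\cap L^2(\mathcal F_n)\big)^\perp=M^\perp+\ker E_n,$$

where the sum is closed because $M^\perp$ is closed and has finite codimension. So every neighbourhood of $X$ meets $\mathcal U_n^{ad}$ for all large $n$, although $X\notin\mathcal U^{ad}$.
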